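# An elementary proof of convergence of empirical estimates in convex multiobjective stochastic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Kaňková (2016) stated consistency and convergence rates, in the Hausdorff distance, for empirical estimates in convex multiobjective stochastic programs. The sample is independent, the feasible set is compact and convex, and the integrands are Lipschitz in the random element (and strongly convex where efficient points are estimated). We give a short self-contained proof. All the rates follow from one estimate, which uses only a decomposition into levels, a finite net and Jensen's inequality. The original boundedness assumption has two readings. If the bound is uniform in the random element, or grows at most linearly in it, we prove all twelve original assertions. If it may depend arbitrarily on the random element, we prove all twelve for a scalar random element and seven in every dimension, and we show that the other five fail in dimension five.

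**Keywords** Multiobjective stochastic programming · Properly efficient points · Empirical estimates · Heavy tails · Strong convexity

**Mathematics Subject Classification** 90C15 · 90C29

## 1 Introduction

Let $\xi=(\xi_1,\dots,\xi_s)$ be a random vector with distribution function $F$ and support $Z_F$. Let $X\subset R^n$, and let $g_1,\dots,g_l$ be real functions on $R^n\times R^s$. We consider the problem

$$\text{minimize}\quad f_i(x)=\mathsf E_F\,g_i(x,\xi),\quad i=1,\dots,l,\quad\text{over } x\in X. \tag{1}$$

When only a sample $\xi^1,\dots,\xi^N$ with empirical distribution function $F^N$ is available, (1) is replaced by

$$\text{minimize}\quad f_i^N(x)=\mathsf E_{F^N}\,g_i(x,\xi)=\frac1N\sum_{j=1}^N g_i(x,\xi^j),\quad i=1,\dots,l,\quad\text{over } x\in X. \tag{2}$$

Theorems 1–4 of Kaňková (2016) compare three characteristics of (1) and (2): the images of $X$, the sets of properly efficient points, and the true objective values at these points. The first theorem gives consistency. The others give rates under exponential tails, finite moments of order above two, and tails of index $\nu\in(1,2)$. Together they contain twelve assertions. For other consistency results see Fliege and Xu (2011) and Bonnel and Collonge (2014).

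The original proof bounds the error of the objectives by the sum of the Wasserstein distances between one-dimensional marginals (Proposition 4 there, quoted from Kaňková and Houda 2006). It then invokes a separate limit theorem for each type of tail, the last being due to del Barrio et al. (1999). The first step is valid only for $s=1$. Indeed, the uniform distributions on $\{(0,0),(1,1)\}$ and on $\{(0,1),(1,0)\}$ have the same marginals, but they give $\min\{|z_1-z_2|,1\}$ the expectations $0$ and $1$.

For general $s$ one could turn to maximal inequalities based on chaining [see van der Vaart and Wellner (1996), Oliveira and Thompson (2017) and, for infinite variance, Ding et al. (2025)]. We show that neither chaining, symmetrization nor Wasserstein distances are needed. Only the case $\nu\in(1,2)$ has to be proved, since the other rates follow from it. In that case we split the integrand into bounded levels and treat each level with one finite net. The net costs a logarithm, but only of the expected number of observations reaching the level, and this cost disappears on integrating over the levels.

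The ingredients have precedents. The reduction by weighted sums and quadratic growth is that of Kaňková (2016). Integration over levels is the idea behind multiplier inequalities (van der Vaart and Wellner 1996, Sect. 2.9). The closest result we know is Theorem 1 of Han and Wellner (2019), whose bound has the same form as ours but concerns multipliers independent of the sample. For $s=1$ such integrals appear in del Barrio et al. (1999) and Bobkov and Ledoux (2019). The bound on a finite maximum by exponential moments is standard (Boucheron et al. 2013, Chap. 2). None of these results is assumed below.

The original hypothesis calls the $g_i$ bounded on a neighbourhood of $X$ without saying whether the bound may depend on $z$. We treat both readings. If the bound is uniform, or at most linear in $z$, or if $s=1$, all twelve assertions hold. Otherwise seven hold, and five are false in general.

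Section 2 contains the auxiliary assertions, Sect. 3 applies them to (1) and (2), and Sect. 4 gives the theorems. Section 5, which the proofs do not use, contains the counterexamples. Section 6 is a brief discussion.

## 2 Definitions and auxiliary assertions

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_1$ is the $\mathcal L_1$ norm, and $\Lambda=\{\lambda\in R^l:\lambda_i>0,\ \sum_i\lambda_i=1\}$. The letter $C$ denotes constants independent of $N$.

### 2.1 Deterministic problems

In this subsection $X$ is convex and $f_1,\dots,f_l$ are arbitrary real convex functions on $X$.

**Definition 1** A point $x^*\in X$ is *properly efficient* if there is $M>0$ with the following property: whenever $x\in X$ and $f_i(x)<f_i(x^*)$, some $j$ satisfies $f_i(x^*)-f_i(x)\le M\,(f_j(x)-f_j(x^*))$. Such a point is in particular efficient.

**Definition 2** A function $h$ is *strongly convex* on $X$ with parameter $\rho>0$ if, for $x,y\in X$ and $t\in[0,1]$,
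$$h(ty+(1-t)x)\le th(y)+(1-t)h(x)-t(1-t)\rho\|x-y\|^2 .$$

**Proposition 1** (Geoffrion 1968) *A point $x^*\in X$ is properly efficient if and only if it minimizes $\sum_i\lambda_if_i$ on $X$ for some $\lambda\in\Lambda$.*

*Proof* Put $e_i=f_i-f_i(x^*)$ and $e=\max_ie_i$. Definition 1 says that, for some $M>0$, we have $e_i+Me\ge0$ on $X$ for all $i$.

If $\sum_j\lambda_je_j\ge0$, then $e\ge0$ and $\lambda_ie_i+e\ge\sum_j\lambda_je_j\ge0$. So $M=1/\min_i\lambda_i$ works.

Conversely, summing over $i$ shows that the convex functions $q_j=\sum_ie_i+lMe_j$ satisfy $\max_jq_j\ge0$ on $X$. Hence the convex set $\{y\in R^l:y\ge q(x)\text{ for some }x\in X\}$ misses the open negative orthant. Separation gives a probability vector $\pi$ with $0\le\sum_j\pi_jq_j=\sum_i(1+lM\pi_i)e_i$ on $X$. Normalizing these positive weights gives $\lambda$. □

**Lemma 1**

1. *If $h$ is strongly convex on $X$ with parameter $\rho$ and is minimized at $x$, then $\rho\|y-x\|^2\le h(y)-h(x)$ for all $y\in X$.*
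2. *Let $B$ be the closed ball of radius $\sigma$ about $0$ in a subspace containing $Y-Y$. If $h$ is convex and $|h|\le K$ on a convex set containing $Y+B$, then $h$ is $2K/\sigma$-Lipschitz on $Y$.*

*Proof* For 1, bound the left side in Definition 2 from below by $h(x)$, divide by $t$ and let $t\downarrow0$. For 2, take $x\ne y$ in $Y$ and put $w=y+\sigma(y-x)/\|y-x\|$. Slopes of a convex function increase along a line, so
$$\frac{h(y)-h(x)}{\|y-x\|}\le\frac{h(w)-h(y)}{\sigma}\le\frac{2K}{\sigma}. \qquad\square$$

### 2.2 Empirical estimates of one objective

Let $\xi^1,\xi^2,\dots$ be independent copies of $\xi$, and let $Y\subset R^n$ be a nonempty compact set of diameter at most $R$. Let $g(x,z)$ be continuous in $x\in Y$ and measurable in $z\in Z_F$. Assume $|g(x,z)|\le K(z)$, where $K\ge1$ and $\mathsf E_FK<\infty$. Put

$$D_N(g,Y)=\sup_{x\in Y}\big|\mathsf E_{F^N}g(x,\xi)-\mathsf E_Fg(x,\xi)\big| .$$

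**Proposition 2** (cf. Jennrich 1969) *$D_N(g,Y)\to0$ almost surely.*

*Proof* Let $w_\delta(z)=\sup\{|g(x,z)-g(y,z)|:x,y\in Y,\ \|x-y\|\le\delta\}$. Apply the strong law of large numbers to $w_\delta$ and to $g(x,\cdot)$ for $x$ in a finite $\delta$-net of $Y$. This gives $\limsup_ND_N(g,Y)\le2\mathsf E_Fw_\delta$ almost surely. As $\delta\downarrow0$ we have $2K\ge w_\delta\to0$, so $\mathsf E_Fw_\delta\to0$. □

The next assertion yields all the rates.

**Proposition 3** *Let $\nu\in(1,2)$ and $P\{K(\xi)>t\}\le At^{-\nu}$ for all $t>0$.*

1. *If $b\ge1$ and $|g(x,z)-g(y,z)|\le bK(z)\|x-y\|$ for all $x,y\in Y$ and $z\in Z_F$, then*
$$\mathsf E\,D_N(g,Y)\le C(1+\log b)\,N^{1/\nu-1}.$$
2. *If $s=1$, $K(z)\ge|z|$ and each $g(x,\cdot)$ is $L$-Lipschitz on the real line, then*
$$\mathsf E\,D_N(g,Y)\le CL\,N^{1/\nu-1}.$$

*Here $C$ depends only on $n,R,A,\nu$.*

*Proof* Put $\mu=\mu(t)=NAt^{-\nu}$. Let $\psi(\mu)=\mu$ for $\mu<1$ and $\psi(\mu)=\sqrt\mu\,(1+\log\mu)$ for $\mu\ge1$. The substitution $t=(NA)^{1/\nu}u$ gives

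$$\int_0^\infty\psi(\mu(t))\,dt=(NA)^{1/\nu}\left[\int_0^1u^{-\nu/2}(1-\nu\log u)\,du+\int_1^\infty u^{-\nu}du\right]=CN^{1/\nu}. \tag{3}$$

Both integrals in the bracket converge because $1<\nu<2$.

*Assertion 1.* Define

$$h_t(x,z)=\frac{g(x,z)}{K(z)}\mathbf 1\{K(z)>t\},\qquad S_t(x)=\sum_{j=1}^N\big(h_t(x,\xi^j)-\mathsf E_Fh_t(x,\xi)\big).$$

Since $g=\int_0^\infty h_t\,dt$, we have $ND_N(g,Y)\le\int_0^\infty\sup_Y|S_t|\,dt$. By (3) it suffices to show

$$\mathsf E\sup_Y|S_t|\le C(1+\log b)\,\psi(\mu). \tag{4}$$

Let $m_t$ be the number of $j\le N$ with $K(\xi^j)>t$. Then $\mathsf Em_t\le\mu$, and

$$|S_t(x)|\le m_t+\mu,\qquad |S_t(x)-S_t(y)|\le b(m_t+\mu)\|x-y\|. \tag{5}$$

The first inequality proves (4) for $\mu<1$.

Let $\mu\ge1$. The variable $U=\pm h_t(x,\xi)/\sqrt\mu$ satisfies $|U|\le1$ and $\mathsf EU^2\le1/N$. From $e^u\le1+u+u^2$ on $[-1,1]$ we get $\mathsf Ee^{U-\mathsf EU}\le e^{1/N}$. By independence,
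$$\mathsf E\exp\big(\pm S_t(x)/\sqrt\mu\big)\le e .$$
Take a $1/(b\mu)$-net $Y_0\subset Y$ with $M\le(1+2Rb\mu)^n$ points. By Jensen's inequality,

$$\exp\Big(\mathsf E\max_{Y_0}|S_t|/\sqrt\mu\Big)\le\sum_{x\in Y_0}\sum_{\pm}\mathsf E\exp\big(\pm S_t(x)/\sqrt\mu\big)\le2eM .$$

By the second inequality in (5), passing from $Y_0$ to $Y$ adds at most $2$ to the expectation. Hence $\mathsf E\sup_Y|S_t|\le2+\sqrt\mu\log(2eM)$, which gives (4).

*Assertion 2.* Let $g'$ be the derivative in $z$, so that $|g'|\le L$ almost everywhere. Then

$$g(x,z)-g(x,0)=\int_0^\infty\big[g'(x,t)\mathbf 1\{z>t\}-g'(x,-t)\mathbf 1\{z<-t\}\big]\,dt .$$

Therefore $ND_N(g,Y)\le L\sum_\pm\int_0^\infty|m_t^\pm-\mathsf Em_t^\pm|\,dt$, where $m_t^\pm$ counts the $j\le N$ with $\pm\xi^j>t$. These counts are binomial with means at most $\mu$. So $\mathsf E|m_t^\pm-\mathsf Em_t^\pm|\le\min\{2\mu,\sqrt\mu\}\le2\psi(\mu)$, and (3) applies. □

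## 3 Analysis of the multiobjective problem

Write $f=(f_1,\dots,f_l)$ and $f^N=(f_1^N,\dots,f_l^N)$. Let $\bar{\mathcal X}$ and $\bar{\mathcal X}^N$ be the sets of properly efficient points of (1) and (2). With $\Delta$ denoting the Hausdorff distance, the three quantities studied by Kaňková (2016) are

$$d_1=\Delta\big[f(X),f^N(X)\big],\qquad d_2=\Delta\big[\bar{\mathcal X},\bar{\mathcal X}^N\big],\qquad d_3=\Delta\big[f(\bar{\mathcal X}),f(\bar{\mathcal X}^N)\big].$$

We bound them pathwise by measurable variables, so their probabilities and expectations may be read as outer ones.

Let $X(\varepsilon)$ be the $\varepsilon$-neighbourhood of $X$. We use the following assumptions, each for all $i=1,\dots,l$.

- **A.1** $X$ is nonempty, compact and convex, $\xi^1,\xi^2,\dots$ are independent copies of $\xi$, and $\mathsf E_F\|\xi\|_1<\infty$.
- **B.1** There are $\varepsilon,L>0$ such that $g_i(\cdot,z)$ is convex and bounded on $X(\varepsilon)$ for each fixed $z\in Z_F$, and $|g_i(x,z)-g_i(x,z')|\le L\|z-z'\|_1$ for $x\in X$ and $z,z'\in R^s$.
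- **B.2** For some $c$, $|g_i(x,z)|\le c(1+\|z\|_1)$ on $X(\varepsilon)\times Z_F$.
- **C.1** $g_i(\cdot,z)$ is strongly convex on $X$ with parameter $\rho$ for each $z\in Z_F$.
- **C.2** $f_i$ is Lipschitz on $X$.

*Remark 1* Our B.1 is the weaker reading of the original assumption B.1. The other reading, with a bound uniform in $z$, implies B.2. Assumption B.2 also follows from B.1 if the Lipschitz condition holds for $x\in X(\varepsilon)$. Compactness of $X$ is omitted from the statement of the original Theorem 3, but its proof uses it, and we assume it throughout.

Assume A.1 and B.1. The functions $g_i(\cdot,z)$ are continuous on $X$, being finite and convex on a neighbourhood of it. Comparing $z$ with a fixed $z_0\in Z_F$, we find $c\ge1$ such that

$$|g_i(x,z)|\le K(z):=c(1+\|z\|_1)\quad\text{on }X\times Z_F. \tag{6}$$

Under B.2 we choose $c$ so that (6) holds on $X(\varepsilon)\times Z_F$. Put $D_N=\max_iD_N(g_i,X)$.

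**Proposition 4** *Under A.1 and B.1, $d_1\le\sqrt l\,D_N$. If C.1 holds, then $d_2^2\le D_N/\rho$. If C.2 holds as well, then $d_3\le Cd_2$.*

*Proof* For the first inequality, pair $f(x)$ with $f^N(x)$.

Under C.1 the continuous, strongly convex functions $f_\lambda=\sum_i\lambda_if_i$ and $f_\lambda^N=\sum_i\lambda_if_i^N$ have unique minimizers $x_\lambda$ and $y_\lambda$ on $X$. By Proposition 1, these points run through $\bar{\mathcal X}$ and $\bar{\mathcal X}^N$ as $\lambda$ runs through $\Lambda$. So $d_2\le\sup_\lambda\|x_\lambda-y_\lambda\|$. By Lemma 1(1),

$$2\rho\|x_\lambda-y_\lambda\|^2\le f_\lambda(y_\lambda)-f_\lambda(x_\lambda)+f^N_\lambda(x_\lambda)-f^N_\lambda(y_\lambda)\le2D_N .$$

The last inequality of the proposition holds because $f$ is Lipschitz. □

The following variant is needed only when $s\ge2$ and B.2 fails.

**Proposition 5** *Let A.1, B.1 and C.1 hold, let $0\in X$ and $\tau\in(0,1)$, and put $D_N^\tau=\max_iD_N(g_i,(1-\tau)X)$. Then*

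$$d_2\le\tau\operatorname{diam}X+\Big[\frac2\rho\big(D_N^\tau+\tau\,\mathsf E_{F^N}K+\tau\,\mathsf E_FK\big)\Big]^{1/2}.$$

*Proof* Write $x'=(1-\tau)x$. Convexity and (6) give $g_i(x',z)\le g_i(x,z)+2\tau K(z)$. Using this and the optimality of $y_\lambda$, we obtain

$$f^N_\lambda(y'_\lambda)\le f^N_\lambda(x'_\lambda)+2\tau\mathsf E_{F^N}K,\qquad f_\lambda(x'_\lambda)\le f_\lambda(x_\lambda)+2\tau\mathsf E_FK .$$

At $x'_\lambda$ and $y'_\lambda$ the functions $f_\lambda$ and $f^N_\lambda$ differ by at most $D_N^\tau$. So Lemma 1(1) gives

$$\rho\|y'_\lambda-x_\lambda\|^2\le f_\lambda(y'_\lambda)-f_\lambda(x_\lambda)\le2D_N^\tau+2\tau(\mathsf E_{F^N}K+\mathsf E_FK).$$

Finally, $\|y_\lambda-y'_\lambda\|\le\tau\operatorname{diam}X$. □

## 4 Empirical estimates in the multiobjective problem

In this section, **every statement about $d_2$ assumes C.1, and every statement about $d_3$ assumes C.1 and C.2**, as in the original theorems.

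**Theorem 1** *Under A.1 and B.1, $d_1,d_2,d_3\to0$ almost surely.*

*Proof* Combine (6) with Propositions 2 and 4. □

**Theorem 2** *Let A.1 and B.1 hold, let $\nu\in(1,2)$, and suppose that*

$$\sup_{t>0}t^\nu P\{|\xi_j|>t\}<\infty,\qquad j=1,\dots,s. \tag{7}$$

1. *If B.2 holds or $s=1$, then $\mathsf Ed_1$, $\mathsf Ed_2^2$ and $\mathsf Ed_3^2$ are at most $CN^{1/\nu-1}$.*
2. *In every case, $\mathsf Ed_2^2$ and $\mathsf Ed_3^2$ are at most $CN^{1/\nu-1}\log(N+1)$.*

*Proof* By (7), the function $K$ in (6) satisfies the tail condition of Proposition 3.

1. Under B.2, Lemma 1(2) with $\sigma=\varepsilon/2$ shows that $g_i(\cdot,z)$ is $4K(z)/\varepsilon$-Lipschitz on $X$, so Proposition 3(1) applies. If $s=1$, Proposition 3(2) applies. In both cases $\mathsf ED_N\le CN^{1/\nu-1}$, and Proposition 4 gives the result.

2. Translate $X$ so that it contains a ball $B$ of radius $\sigma>0$ about $0$ in its linear span. Put $\tau=1/(N+1)$. Since $(1-\tau)X+\tau B\subset X$, Lemma 1(2) shows that $g_i(\cdot,z)$ is $2K(z)/(\tau\sigma)$-Lipschitz on $(1-\tau)X$. Proposition 3(1) gives $\mathsf ED_N^\tau\le CN^{1/\nu-1}\log(N+1)$. Now use Proposition 5 and $d_3\le Cd_2$. □

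**Corollary 1** *Let A.1 and B.1 hold.*

1. *Let $\mathsf E_F\|\xi\|^2<\infty$ and $0<\beta<1/2$. Then $N^{\beta/2}d_2\to0$ and $N^{\beta/2}d_3\to0$ in probability. If B.2 holds or $s=1$, then also $N^\beta d_1\to0$ in probability.*
2. *Let $\sup_{t>0}t^{\nu_j}P\{|\xi_j|>t\}<\infty$ with $\nu_j\in(1,2)$ for $j=1,\dots,s$, and put $\nu=\min_j\nu_j$. If B.2 holds or $s=1$, then*
$$\lim_{M\to\infty}\sup_NP\{N^{1-1/\nu}d_1>M\}=0,\qquad\lim_{M\to\infty}\sup_NP\{N^{(\nu-1)/(2\nu)}d_k>M\}=0,\quad k=2,3 .$$

*Proof* In case 1, (7) holds for every $\nu\in(1,2)$, and we choose $\nu$ with $1-1/\nu>\beta$. In case 2, (7) holds for the given $\nu$. Apply Theorem 2 and Markov's inequality. □

*Remark 2* Theorem 1 is the original Theorem 1, and Corollary 1(2) is the original Theorem 4. Corollary 1(1) covers the original Theorems 2 and 3. The first of these assumes exponentially decaying marginal densities and $\beta<1/2$. The second assumes finite $r$-th moments with $\gamma>1/r$ and $0<\beta<1/2-\gamma$, which forces $r>2$ and $\beta<1/2$. The absolute continuity of the marginals, assumed in the original rate theorems, is not needed.

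## 5 Two counterexamples

Five of the original assertions were obtained under the proviso "B.2 holds or $s=1$". They are the first assertions of the original Theorems 2 and 3 and all three assertions of the original Theorem 4. We show that the proviso cannot be dropped from any of them.

We combine two known devices: Lipschitz peaks at sample points, as in lower bounds for empirical measures (cf. Dudley 1969), and convex functions supported on disjoint caps of a ball (cf. Feldman 2016; Guigues et al. 2016).

Let $s=5$. Let $F$ be either standard normal or *heavy-tailed*, by which we mean that its density is proportional to $(1+\|z\|)^{-13/2}$. In the latter case the marginals have tail index $\nu=3/2$.

**Lemma 2** *For each integer $k\ge8$ there are $N_k$, $a_k>0$ and a finite family $\Phi_k$ of nonnegative 1-Lipschitz functions vanishing on $\{\|z\|\le k\}$, such that*

$$N_k^{1/3}a_k\ge k,\qquad\max_{\varphi\in\Phi_k}\mathsf E_F\varphi\le a_k/k,\qquad P\Big\{\max_{\varphi\in\Phi_k}\mathsf E_{F^{N_k}}\varphi\ge a_k\Big\}\ge\frac12. \tag{8}$$

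*The number $a_k$ can be taken arbitrarily small. For heavy-tailed $F$ this is possible with $|\Phi_k|$ bounded in terms of $k$.*

*Proof* Take $T\ge2k$ and an integer $q\ge2$. Let $H=\{T\le\|z\|\le2T\}$, and put
$$p=P\{\xi\in H\},\quad m=q^4,\quad h=T/q,\quad N=\lceil2m/p\rceil,\quad a=mh/(2N).$$
Then $Tp/(6q)\le a\le Tp/(4q)$. By scaling, $H$ has an $h/2$-net $\Gamma\subset H$ whose size depends only on $q$. Let $\Phi_k$ consist of the functions $(h-\operatorname{dist}(z,S))^+$ with $S\subset\Gamma$ and $1\le|S|\le m$.

By Chebyshev's inequality, with probability at least $1/2$ at least $m$ observations fall in $H$. Taking for $S$ the net points nearest to $m$ of them gives $\mathsf E_{F^N}\varphi\ge a$.

Let $\kappa$ be the maximum of the density on $\{\|z\|\ge T/2\}$. Every $\varphi\in\Phi_k$ satisfies $\mathsf E_F\varphi\le C\kappa mh^6$ with an absolute constant $C$. Hence

$$\frac{\mathsf E_F\varphi}{a}\le\frac{6C\kappa T^5}{pq},\qquad N^{1/3}a\ge\frac16\,q^{1/3}\,Tp^{2/3}.$$

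For normal $F$, fix $T$ and take $q$ large. For heavy-tailed $F$, $p$ is of order $T^{-3/2}$ and $\kappa$ is of order $T^{-13/2}$. So a large $q$ gives (8) for all $T\ge2k$, and $a\to0$ as $T\to\infty$. □

Let $X$ be the closed unit ball of $R^n$. To each $\varphi\in\Phi_k$, $k\ge8$, we shall assign a unit vector $u_\varphi$ and a number $\delta_\varphi\in(0,1)$. We require the caps $\{x\in X:\langle x,u_\varphi\rangle\ge1-\delta_\varphi\}$ to be pairwise disjoint, and those of level $k$ to lie in the slab $W_k=\{4^{-k}<x_2<2\cdot4^{-k}\}$. This slab is at distance at least $4^{-k}/2$ from the other slabs. Put

$$\Psi(x,z)=\sum_{k\ge8}\sum_{\varphi\in\Phi_k}\varphi(z)\,\frac{(\langle x,u_\varphi\rangle-1+\delta_\varphi)^+}{\delta_\varphi}.$$

The sum is locally finite in $z$, so $\Psi$ is continuous on $R^n\times R^5$ and convex in $x$. For $x\in X$, at most one of the fractions is nonzero, and it is at most $1$. Hence $\Psi$ satisfies B.1. Below we take $N=N_k$, work on the event in (8), and let $\varphi\in\Phi_k$ satisfy $\mathsf E_{F^N}\varphi\ge a_k$.

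**Example 1** (the distance $d_1$) Let $n=l=2$, $g_1=x_2$ and $g_2=\Psi$. Take $a_k\le4^{-k-1}$ and any caps as above.

We have $f_2^N(u_\varphi)\ge a_k$. If $x\in X$ and $|f_1(x)-f_1^N(u_\varphi)|\le a_k$, then $x$ lies in no cap of another level, so $f_2(x)\le a_k/k$. Thus $d_1\ge a_k/2$, and

$$P\{N_k^{1/3}d_1\ge k/2\}\ge1/2\quad\text{for all }k\ge8 .$$

For normal $F$ this contradicts the first assertions of the original Theorems 2 and 3 (take $\beta=1/3$, $r=8$, $\gamma=1/7$). For heavy-tailed $F$ it contradicts the first assertion of the original Theorem 4.

**Example 2** (the distances $d_2$ and $d_3$) Let $F$ be heavy-tailed and $n=l=3$. Put $g_i=\|x-w^i\|^2+\Psi$, where $w^1=(2,1,0)$, $w^2=(2,-1,0)$ and $w^3=(2,0,-1)$.

For $\varphi\in\Phi_k$ choose distinct unit vectors $v_\varphi\in W_k$ with positive first coordinate and zero third coordinate. Define a small $\theta=\theta_k>0$ by $1-\cos5\theta=a_k$. With $e=(0,0,1)$, put

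$$\delta_\varphi=a_k,\qquad u_\varphi=v_\varphi\cos4\theta-e\sin4\theta,\qquad y_\varphi=v_\varphi\cos\theta+e\sin\theta .$$

Since $|\Phi_k|$ stays bounded, we may choose the $v_\varphi$ first. We then take $a_k$ so small that $\theta\le4^{-k-1}$ and the caps are disjoint and lie in $W_k$.

Assumption C.1 holds with $\rho=1$. Assumption C.2 holds because, on $X$, $\mathsf E_F\Psi$ is a supremum of 1-Lipschitz functions. By Proposition 1, the properly efficient points are the minimizers of $\|x-w\|^2$ plus the mean of $\Psi$, for $w$ in the triangle $\Pi=\{w:w_1=2,\ |w_2|-1<w_3<0\}$.

*The point $y=y_\varphi$ belongs to $\bar{\mathcal X}^N$.* Write $u=u_\varphi$. Since $\langle y,u\rangle=1-a_k$, we have $\mathsf E_{F^N}\Psi(x,\xi)\ge\langle x-y,u\rangle$ on $X$, with equality at $y$. Put $w=\chi y+u/2$, with $\chi$ chosen so that $w_1=2$. Then $1.5\le\chi\le1.6$ and $w_3=\chi\sin\theta-\frac12\sin4\theta<0$. Also $|w_2|,|w_3|<1/4$, so $w\in\Pi$. Up to a constant, $\|x-w\|^2+\langle x-y,u\rangle$ equals $\|x-\chi y\|^2$, which is minimized on $X$ at $y$. This proves the claim.

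*Every $x\in\bar{\mathcal X}$ satisfies $\max\{|x_2-y_2|,|x_3-y_3|\}\ge\theta/2$.* Since $y_3\ge3\theta/4$, we may assume $|x_2-y_2|<\theta$ and $x_3>0$. The segment from $x$ to $(x_1,x_2,0)$ lies in $X$ and can meet only caps of level $k$. Along it, $\mathsf E_F\Psi$ is Lipschitz with constant $(\sin4\theta)/k\le\theta/2$. For $w\in\Pi$, lowering $x_3$ initially decreases $\|x-w\|^2$ at rate at least $2x_3$. Optimality of $x$ therefore forces $x_3\le\theta/4$, which proves the claim.

It follows that $d_2\ge\theta/2$. Since $f_2-f_1=4x_2$ and $2f_3-f_1-f_2=4x_3$, also $d_3\ge\theta/2$. As $\theta\ge\sqrt{a_k}/5$, we obtain

$$P\big\{N_k^{1/6}\min(d_2,d_3)\ge\sqrt k/10\big\}\ge1/2\quad\text{for all }k\ge8 .$$

This contradicts the second and third assertions of the original Theorem 4, where $(\nu-1)/(2\nu)=1/6$.

## 6 Conclusion and discussion

Under B.2, the four theorems of Kaňková (2016) reduce to the strong law of large numbers and Proposition 3(1). The latter uses regularity in the decision $x$ rather than in the random element, so the dimension $s$ does not affect the exponents.

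Without B.2, the integrands may be arbitrarily steep at the boundary of $X$. Consistency survives, and under strong convexity so do the rates for efficient points, up to a logarithmic factor. The remaining five assertions hold for $s=1$ and fail for $s=5$. We have not determined the smallest dimension in which they fail.
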